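\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Easiest Monotone Juntas for Quantum Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle applies a known Boolean function $h$ to $k$ unknown variables out of $n$. If $h$ is parity, one quantum query reveals these variables. The tests used in group testing, however, are monotone. We ask how few queries can suffice when $h$ is monotone. The smallest complexity known so far is $\Theta(\log k)$, for majority.

The answer is $\Theta(\log\log k)$. We construct a monotone function whose variables are found by an exact quantum algorithm with $O(\log\log k)$ queries, for any $n$. We also prove that every monotone function requires $\log_2\log_2k-4$ queries when $n\ge 2k$. The randomised complexity is $\Omega(k\log\frac nk)$, so the speed-up is doubly exponential.

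The answer changes if the whole oracle function has to be learnt, and not only its set of variables. For this task, every monotone $h$ requires $\Omega(\log k)$ queries, so majority is optimal.
\end{abstract}

\section{Introduction}
A classical membership query returns one bit. Locating $k$ relevant variables among $n$ therefore takes $\Omega(k\log\frac nk)$ queries, whatever function is computed on them. For quantum queries, the function matters a great deal. If it is parity, the algorithm of Bernstein and Vazirani~\cite{BV} needs a single query. If it is OR, the problem is combinatorial group testing, and its complexity is $\Theta(\sqrt k)$~\cite{AM,Bel}.

\paragraph{The problem and related work}
Belovs~\cite{Bel}, following Ambainis and Montanaro~\cite{AM}, treated these as two instances of one problem: a known symmetric function $h$ is applied to a hidden $k$-subset of the variables, and the subset is to be found. Besides the optimal algorithm for OR, he obtained the bounds $\Theta(k^{1/4})$ for exact-half and $O(k^{1/4})$ for majority. Montanaro and Shao~\cite{MS} gave time-efficient algorithms of nearly the same query complexity. Recently, Krivcenko, Nguyen and de Wolf~\cite{KNW} showed that the complexity for majority is $\Theta(\log k)$ when $n\ge2k$.

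OR and majority have a property that one expects of any pooled test, and that parity lacks: adding elements to a positive pool leaves it positive. We ask what this property costs. \emph{Is there a monotone analogue of the Bernstein--Vazirani algorithm? If not, what is the smallest complexity of a monotone function?} As far as we know, the question has not been considered. We are aware neither of a monotone function that beats majority, nor of a super-constant lower bound that holds for all monotone functions.

Once $h$ is allowed to be non-symmetric, the problem splits in two. One may ask for the set of relevant variables, or for the oracle function itself. We denote these problems by $V_h^n$ and $L_h^n$, respectively. They coincide when $h$ is symmetric.

\paragraph{Our contribution}
We answer the question for both problems. Here and below, $h$ depends on all of its $k\ge4$ variables, $Q$ is bounded-error quantum query complexity, and $\log$ is binary.

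\begin{thm}\label{thm:upper}
For every $k$, there is a monotone $h\colon\{0,1\}^k\to\{0,1\}$ such that $Q(V_h^n)=O(\log\log k)$ for all $n\ge k$.
\end{thm}

\begin{thm}\label{thm:lower}
For every monotone $h\colon\{0,1\}^k\to\{0,1\}$ and every $n\ge2k$,
\[
\text{\rm(a)}\quad Q(V_h^n)\ge\log\log k-4,\qquad\qquad\text{\rm(b)}\quad Q(L_h^n)=\Omega(\log k).
\]
\end{thm}

Part (a) is tight up to a constant factor by Theorem~\ref{thm:upper}, and part (b) by the algorithm for majority in~\cite{KNW}. Part (b) also shows that the function in Theorem~\ref{thm:upper} cannot be symmetric, and that finding its variables is exponentially easier than learning it.

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and Theorem~\ref{thm:upper} in Sections~\ref{sec:lists}--\ref{sec:dnf}. In Section~\ref{sec:further}, we make the algorithm exact and extend part (a) to circuits with negations. Our function is obtained by the probabilistic method, and we only count queries.

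\paragraph{Previous techniques}
The algorithms in~\cite{Bel} and the majority algorithm in~\cite{KNW} come from solutions to the dual adversary bound that rely on the symmetry of $h$. Fourier sampling~\cite{AS,MS} needs no symmetry, but a Fourier sample of a monotone function contains only $O(\sqrt k)$ variables on average~\cite{BT}. A third approach is available if all threshold functions can be queried: compute the Hamming weight of the hidden variables by binary search, and pass its parity to the Bernstein--Vazirani algorithm. This takes $O(\log k)$ queries. The algorithm for halfspaces with real queries in~\cite{KNW} is similar in spirit.

\paragraph{Our techniques}
We give an informal overview. Binary search would be short if we had a state in which the Hamming weight is confined to a narrow window. In physics, such states are called spin-squeezed~\cite{KU}. In the uniform superposition, the window has width about $\sqrt k$. We show how to pass from width $w$ to width roughly $\sqrt w$ in $O(1)$ queries.

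On a window of width $w$, a random monotone DNF with terms of size about $k/w$ acts like noise that flips about $k/w$ bits in the Fourier basis. This is a variant of Talagrand's function~\cite{Tal}, whose noise sensitivity was established by Mossel and O'Donnell~\cite{MO}. If the noise rate is itself random, the resulting Fourier coefficients have the magnitudes of a state of width about $\sqrt w$, and only their signs have to be corrected. Monotonicity does not obstruct this correction. A set in the Fourier support consists of relevant variables only, so the Hamming weight of the corresponding query is known. On inputs of a fixed weight, a monotone function can be arbitrary, as in Berkowitz's slice functions~\cite{Ber}.

The main difficulty is that this describes the \emph{average} DNF. We have to query exponentially many DNFs in superposition, and so to send a long address to the oracle. The address variables are hidden too, and there is no time to learn which of them is which. Instead, we spend a part of the squeezed state to obtain a large set of relevant variables. Without knowing their order, we encode qubits in them so that a monotone function can read these qubits. The address is later erased by state synthesis, following ideas of Irani et al.~\cite{INNRY} and Rosenthal~\cite{Ros}. Thus a narrower window yields a longer address, which yields a narrower window.

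The proof of Theorem~\ref{thm:lower}(a) shows that this rate of progress is optimal: a query raises the average Fourier level from $j\ge1$ to at most $O(\sqrt{kj})$. Part (b) rests on a dichotomy. Either $h$ has too many distinct permutations to be learnt quickly, or it is a threshold function of many of its variables.

\section{Preliminaries}
We identify bit strings with sets, and write $\sd$ for symmetric difference and $[n]$ for $\{1,\dots,n\}$. A Boolean function is \emph{unate} if it becomes monotone after some of its variables are negated.

\paragraph{Formulation of the problem}
A \emph{placement} is an injection $a\colon[k]\to[n]$. It defines the function $f_a(x)=h(x_{a(1)},\dots,x_{a(k)})$, accessed through the oracle $\ket x\ket c\mapsto\ket x\ket{c\oplus f_a(x)}$. The problem $V_h^n$ asks for the image $A$ of $a$, and $L_h^n$ asks for $f_a$. Elements of $[n]$ are called \emph{positions}.

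\paragraph{Fourier analysis}
Let $\varphi$ be a function on the subsets of a finite set, with values in a Hilbert space. We put $\|\varphi\|^2=\E_x\|\varphi(x)\|^2$ for uniform $x$. Let $\chi_T(x)=(-1)^{|T\cap x|}$ and $\hat\varphi(T)=\E_x\chi_T(x)\varphi(x)$. The \emph{spectrum} of $\varphi$ is the measure $T\mapsto\|\hat\varphi(T)\|^2$. It depends linearly on the inner products $\langle\varphi(x),\varphi(y)\rangle$. The spectra of unit functions $\varphi,\psi$ are at $\ell_1$-distance at most $2\|\varphi-\psi\|$. For distributions $P,P'$, we have $\|\sqrt P-\sqrt{P'}\|_2^2\le\|P-P'\|_1$.

With $D_i\varphi(x)=(\varphi(x)-\varphi(x\sd\{i\}))/2$, the \emph{energy} of $\varphi$ is
\[
\En(\varphi)=\sum_i\|D_i\varphi\|^2=\sum_T|T|\,\|\hat\varphi(T)\|^2 .
\]

\paragraph{Known lower bounds}
Exactly learning a class of $N\ge2$ Boolean functions on $k$ variables takes $\Omega((\log N)/k)$ quantum queries~\cite{SG}. We also use the adversary bound~\cite{Amb,HLS}. Let $\Gamma$ be a symmetric matrix with zero diagonal, indexed by oracles that must all be told apart. Let $\Gamma_x$ be its submatrix with the rows that answer $0$ to the query $x$ and the columns that answer $1$. Then $\Omega(\|\Gamma\|/\max_x\|\Gamma_x\|)$ queries are needed.

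\section{Lower Bounds}\label{sec:lower}
This section contains the proof of Theorem~\ref{thm:lower}. For $y\in\{0,1\}^k$, consider the placement $a(i)=2i-y_i$. Either problem determines $y$. For a fixed query $x$, the bit $x_{a(i)}$ is one of $0$, $1$, $y_i$ and $1-y_i$. Hence $f_a(x)$ is a unate function of $y$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\psi_t(y)$ be the state after $t$ queries, and let $E_t=\En(\psi_t)$. This progress measure goes back to Shi~\cite{Shi}. We have $E_0=0$, and input-independent unitaries preserve the energy. In a suitable basis, a query multiplies each coordinate $\varphi(y)$ of the state by $(-1)^{g(y)}$, where $g$ is a unate function depending on the coordinate.

Consider one coordinate. Negating variables preserves the energy, so we may take $g$ monotone. Write $y^i=y\sd\{i\}$ and $u=|\varphi|$. The indicator of $g(y)\ne g(y^i)$ equals $\chi_{\{i\}}(y)(g(y^i)-g(y))$. Therefore,
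\begin{equation}\label{eqn:edges}
\En((-1)^g\varphi)-\En(\varphi)\le\E_y\sum_{i\colon g(y)\ne g(y^i)}u(y)u(y^i)=-2\langle gu,Yu\rangle,
\end{equation}
where $Yu(y)=\sum_i\chi_{\{i\}}(y)u(y^i)$. In the Fourier basis,
\[
\widehat{Yu}(T)=\sum_{i\in T}\hat u(T\setminus\{i\})-\sum_{i\notin T}\hat u(T\cup\{i\}).
\]
By Cauchy--Schwarz, each of the two sums, as a vector indexed by $T$, has squared norm at most $k(\En(u)+\|u\|^2)$. As $\En(u)\le\En(\varphi)$, the quantity in~\eqref{eqn:edges} is at most $4\|\varphi\|\sqrt{k(\En(\varphi)+\|\varphi\|^2)}$. Summing over the coordinates and using Cauchy--Schwarz again,
\[
E_{t+1}\le E_t+4\sqrt{k(E_t+1)}.
\]
The numbers $e_t=(E_t+1)/k\le2$ thus satisfy $e_{t+1}\le6\sqrt{e_t}$, whence $e_t\le36\,k^{-2^{-t}}$.

If the algorithm stops after $t$ queries, then $|\langle\psi_t(y),\psi_t(y^i)\rangle|\le2\sqrt2/3$ for all $y$ and $i$. This gives $e_t\ge\frac12-\frac{\sqrt2}3>\frac1{36}$. So $2^{-t}\log k\le\log36^2<16$.
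\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $G$ be the group of permutations of $[k]$ that preserve $h$. Call two variables equivalent if they are equal or their transposition is in $G$. The three points of any 3-cycle in $G$ are equivalent, because 3-bit strings of equal weight are cyclic shifts of each other.

\emph{Case 1: all equivalence classes have size at most $k^{1/4}$.} Colour $[k]$ with at most $k^{1/4}$ colours, injectively on each class. The colour-preserving subgroup $G_0$ has index at most $k^{k/4}$ in $G$, and contains no 3-cycle.

We apply Bochert's argument~\cite[Section~3.3]{DM}. Let $\Delta$ be a smallest set whose pointwise stabiliser in $G_0$ is trivial, and suppose $|\Delta|>k/2$. The complement of $\Delta$ is smaller, so some $g\ne1$ in $G_0$ is supported in $\Delta$. Let $g$ move $i$. Some $g'\ne1$ in $G_0$ fixes $\Delta\setminus\{i\}$ pointwise, and it must move $i$. The supports of $g$ and $g'$ share exactly one point, so their commutator is a 3-cycle, a contradiction.

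Hence $|G_0|\le k^{|\Delta|}\le k^{k/2}$. The placements with image $[k]$ give $k!/|G|\ge(k^{1/4}/e)^k$ distinct functions, and the bound from~\cite{SG} finishes this case.

\emph{Case 2: some class, say $[b]$, has size $b>k^{1/4}$.} Use the placements above with $y_i=0$ for $i>b$. For $y,y'\in\{0,1\}^b$ at distance $d\ge1$, put
\[
\Gamma[y,y']=\int_{1/b}^{1/2}q^d(1-q)^{b-d}\,\frac{dq}q .
\]
This is a version of the harmonic weighting used for ordered search~\cite{HNS} and for majority~\cite{KNW}. The row sums show that $\|\Gamma\|\ge\ln(b/2)-1$. It remains to prove that $\|\Gamma_x\|=O(1)$.

The matrix $\Gamma$ is invariant under negating variables, so we may assume that the query asks whether $|y\cap I|\ge\theta$, for some $I\subseteq[b]$ and $\theta$. Then $\Gamma_x$ is non-negative, and invariant under permutations of $I$ and negations outside $I$. So its norm is attained on vectors that depend only on $|y\cap I|$. In the corresponding orthonormal basis, its entries are
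\begin{equation}\label{eqn:entry}
\int_{1/b}^{1/2}\sqrt{p_q(u,v)\,p_q(v,u)}\;\frac{dq}q\qquad(u<\theta\le v),
\end{equation}
where $p_q(u,v)$ is the probability that flipping each bit in $I$ independently with probability $q$ changes the weight from $u$ to $v$.

The new weight is a sum of independent Bernoulli variables, with mean $\mu_u=(1-2q)u+q|I|$ and variance $\sigma^2=|I|q(1-q)$. Such a sum takes each value with probability $O(1/\sigma)$, and is unimodal with a mode within $1$ of its mean~\cite{Dar}. Let $\delta=v-u$. Since $(v-\mu_u)-(u-\mu_v)\ge\delta$, one of the two probabilities in~\eqref{eqn:entry} concerns a value at distance at least $\delta/2$ from the mean. By unimodality and Chebyshev's inequality, that probability is $O(\sigma^2/\delta^3)$.

The square root is therefore $O(\min\{\sigma^{-1},\sigma^{1/2}\delta^{-3/2}\})$. As $\sigma=\Theta(\sqrt{|I|q})$, the integral is $O(1/(v-u))$. Hilbert's inequality gives $\|\Gamma_x\|=O(1)$.
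\end{proof}

\section{Lists of Monotone Functions}\label{sec:lists}
It is convenient to design the algorithm for a \emph{list} of monotone functions on the same $K$ hidden variables. A query then names a member of the list and an input, both possibly in superposition. The next three sections establish the following result.

\begin{thm}\label{thm:list}
For all large $K$, there is a list of $K^{O(1)}$ monotone functions on $K$ variables such that, for any $n$, the image of the placement can be found with probability $1-o(1)$ in $O(\log\log K)$ queries.
\end{thm}

Here we pack such a list into one function. For any Boolean function $g$ and integer $j$, the \emph{slice function} $g^{(j)}$ equals $0$ on inputs of weight below $j$, agrees with $g$ on weight $j$, and equals $1$ above. It is monotone.

\begin{proof}[Proof of Theorem~\ref{thm:upper} from Theorem~\ref{thm:list}]
We may assume that $k$ is large, using OR otherwise. Let $\mu=C\lceil\log k\rceil$ for a large integer constant $C$, $\nu=\lceil2\log\mu\rceil+3$, and $K=k-2\mu$. Besides the $K$ variables of the list, $h$ has $\mu$ pairs of \emph{control variables} $v_{i,0},v_{i,1}$. It has the form
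\[
h=\bigvee_{c}\Bigl(h_c\wedge\bigwedge_{i=1}^{\mathrm{length}(c)}v_{i,c_i}\Bigr),
\]
where $c$ ranges over a prefix-free set of bit strings and each $h_c$ is monotone. Setting $v_{i,c_i}=1$ and $v_{i,1-c_i}=0$ for all $i\le\mathrm{length}(c)$ turns $h$ into $h_c$. We use the following strings.
\begin{itemize}\itemsep0pt
\item The strings $000$, $1000$, $1100$, $1110$ and $1111$, with $h_c=1$.
\item Two strings of each length $i=4,\dots,\nu-1$, with $h_c=v_{i+1,0}$ and $h_c=v_{i+1,1}$.
\item At most $2^{\nu-3}$ strings of length $\nu$. Number the set $W$ of control variables outside the first $\nu$ pairs, and let $W_j$ consist of those whose number has $j$th bit $1$. These strings carry all threshold functions on $W$, and all slice functions on $W$ of the parities of the sets $W_j$. There are $O(\mu\log\mu)$ such functions.
\item At most $2^{\mu-3}$ strings of length $\mu$. They carry the list and the OR of its $K$ variables.
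\end{itemize}
The first five strings leave ten free prefixes of length $4$. The others have length at least $4$ and Kraft sum at most $1/2$, so a prefix-free choice exists. The function $h$ is monotone.

The first five strings give the only minimal true sets of $h$ of size at most $4$. Each variable of the first four pairs belongs to one of these sets. It is pivotal whenever these eight variables form the indicator of that set. By monotonicity, the Fourier coefficient of $(-1)^{f_a}$ at its position is $\Omega(1)$ in absolute value. Each of the remaining variables is relevant to some $h_c$, so $h$ depends on all of its variables.

Take $O(1)$ Fourier samples and keep the singletons. With probability at least $0.99$, they include the positions of the first four pairs. Query all sets of at most four collected positions to obtain the five minimal true sets. These sets are distinguished by their sizes and pairwise intersections, and the eight variables are distinguished by the sets that contain them. So we learn the position of each of the eight.

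The variables of the pairs $5,\dots,\nu$ are then found in order, by one Bernstein--Vazirani query each. Next, binary search with the thresholds computes the parity of $W$ in $O(\log\mu)$ queries, which reveals $a(W)$. On subsets of $a(W)$ the weight is known, so the parity of $W_j$ costs one query, and we obtain each $a(W_j)$. After $O(\log\mu)=O(\log\log k)$ queries, the position of every control variable is known. Now run the algorithm of Theorem~\ref{thm:list} on the remaining positions.
\end{proof}

\section{Squeezing Algorithm}\label{sec:alg}
In this section, we derive Theorem~\ref{thm:list} from three lemmas. The first is proved at the end of the section, and the other two in Sections~\ref{sec:address} and~\ref{sec:dnf}.

\paragraph{Basic operations}
The main register has $n$ qubits, all initially $0$. Between operations, the qubits outside $A$ are always exactly $\ket0$. So we write basis states as $\ket T$ with $T\subseteq[K]$, meaning that the qubits in $a(T)$ are $1$. We identify a unit function $\varphi$ with the state $\sum_T\hat\varphi(T)\ket T$. A set $S\subseteq[K]$ is \emph{located} if the algorithm knows $a(S)$ as a set. Each of the following operations costs one query.
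\begin{description}\itemsep0pt
\item[Sign.] For an \emph{arbitrary} Boolean $g$, map $\ket T$ to $(-1)^{g(T)}\ket T$. To do so, compute the Hamming weight $j=|T|$ of the register, query $g^{(j)}$, and uncompute $j$.
\item[Multiply.] For a \emph{monotone} $g$, map $\varphi$ to $(-1)^g\varphi$. This is a phase query between two layers of Hadamard gates. We may omit the Hadamard gates on a located set.
\item[Read.] For a fixed $Z\subseteq[K]$, measure $T\cap Z$ and locate it. In a second register, apply Hadamard gates at the positions $a(T)$, controlled by the main register. Apply Sign with the phase $\chi_Z$ to the second register, and repeat the controlled Hadamard gates. The second register now holds $a(T\cap Z)$; measure it.
\end{description}
An operation may be controlled by $O(\log K)$ bits or qubits of workspace. The list consists of all monotone functions that the algorithm may query. They will not depend on the sets located during a run, so there are $K^{O(1)}$ of them.

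\paragraph{Squeezed states}
\emph{Noise of rate $\tau$} on a set $X$ is the random subset $N$ containing each element independently with probability $q(\tau)=(1-e^{-2\tau})/2$. It satisfies
\begin{equation}\label{eqn:noise}
\E\,\chi_N(x)\chi_N(y)=e^{-2\tau|x\sd y|},
\end{equation}
and rates add under symmetric differences of independent noises. For $0<\rho\le1/2$, let $\omega_\rho(\tau)=\frac2\rho\sin^2(\pi\tau/\rho)$, a probability density on $[\rho,2\rho]$. Let $P_\rho$ be the distribution of noise whose rate is drawn from $\omega_\rho$. Define the state $\Phi_\rho$ on $X$ by
\[
\hat\Phi_\rho(T)=(-1)^{\lfloor|T|/2\rfloor}\sqrt{P_\rho(T)} .
\]

\begin{lem}\label{lem:variance}
We have $\En(\Phi_\rho)\le2\rho|X|$ and $\E_x\bigl[(|x|-|X|/2)^2\,\Phi_\rho(x)^2\bigr]=O(1/\rho)$.
\end{lem}

Our aim is thus to increase $\rho$. Let $L=\lceil\log K\rceil$, and
\[
\rho_0=K^{-3/2},\qquad\rho_{i+1}=\sqrt{\rho_i}/L^{10},\qquad m_i=\bigl\lfloor K\sqrt{\rho_i}/L^5\bigr\rfloor .
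\]
Let $R$ be the least index with $\rho_R>L^{-30}$. Since $L^{20}\rho_i=(L^{20}\rho_0)^{2^{-i}}$, the sequence increases and $R\le\log L+O(1)$. Also, $\rho_R\le L^{-25}$ and $m_i\ge K^{1/5}$.

\begin{defn}
Let $Z\subseteq[K]$ be partitioned into $2m$ \emph{cells} $C_{j,0},C_{j,1}$, $j\in[m]$. For $\sigma\in\{0,1\}^m$, put $C_\sigma=\bigcup_jC_{j,\sigma_j}$. A \emph{decoder} is a family $(\delta_\sigma)$ of monotone functions on subsets of $Z$. A located set $S\subseteq Z$ is an \emph{address register} of $m$ qubits if it meets every cell and, for every $\sigma$, the following holds with probability at least $1-1/K$ over a uniform $z'\subseteq Z\setminus S$:
\[
\text{for all $\sigma'$,}\qquad\delta_{\sigma'}\bigl((S\cap C_\sigma)\cup z'\bigr)=1\iff\sigma'=\sigma .
\]
The basis state $\ket\sigma$ of the address register is the state $\ket{S\cap C_\sigma}$ of the qubits of $Z$.
\end{defn}

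In the next two lemmas, $0\le i<R$ and $\rho_i\le\rho\le L\rho_i$. Let $(p_r)_{r\in[L]}$ be the probability distribution proportional to $(\ln2)^r/r!$.

\begin{lem}\label{lem:address}
Let $Z\subseteq[K]$ have size $\lfloor K/(2L)\rfloor$. There are cells, a decoder, and an $O(1)$-query procedure acting on $Z$ with the following property. Given $\Phi_\rho$ on $Z$, it reports success with probability $\Omega(1)$, and in that case it produces an address register of $m_i$ qubits in the state $\ket{0^{m_i}}$.
\end{lem}

\begin{lem}\label{lem:step}
Let $Z,X_1,\dots,X_d\subseteq[K]$ be disjoint, with $d\le L$, and let $Z$ contain an address register $S$ of $m\ge m_i$ qubits. There is an $O(1)$-query unitary that performs, with error $O(1/L)$ in norm,
\[
\Phi_\rho^{\otimes d}\,\ket{0^m}\ket0\longmapsto\sum_{r=1}^L\sqrt{p_r}\;\Phi_{r\rho_{i+1}}^{\otimes d}\,\ket{0^m}\ket r .
\]
The tensor factors are on $X_1,\dots,X_d$, and $r$ is in the workspace. The unitary consists of Sign, Multiply (omitting $S$), Hadamard gates on $S$, and gates on the workspace. The functions queried do not depend on $S$.
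\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Split $[K]$ into two halves. We show how to locate one half $X$; a second run locates the other. In the complement of $X$, fix $L$ disjoint \emph{blocks} of size $\lfloor K/(2L)\rfloor$. The initial state is within $O(\sqrt{\rho_0K})=o(1)$ of the product of the states $\Phi_{\rho_0}$ on $X$ and on the blocks. We shall apply Lemma~\ref{lem:step} fewer than $2R$ times, with total error $O(R/L)=o(1)$. So we analyse the algorithm as if these approximations were exact.

\emph{Stage 1: obtaining a long address.} This stage does not touch $X$. It has rounds $i=0,\dots,R-1$. At the start of round $i$, each unused block is in the state $\Phi_{r\rho_i}$, for a common known $r\in[L]$. Apply Lemma~\ref{lem:address} to the unused blocks in order until it succeeds. The other blocks are unaffected. If $i<R-1$, use the new register to apply Lemma~\ref{lem:step} to all unused blocks, and measure the new $r$.

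Each trial succeeds with probability $\Omega(1)$, conditionally on the past. Hence $O(\log L)$ trials suffice with probability $1-o(1)$, and we abort if they do not. In particular, there are enough blocks. We end with an address register of $m_{R-1}$ qubits.

\emph{Stage 2: locating $X$.} Using this register, apply Lemma~\ref{lem:step} to $X$ for $i=0,\dots,R-1$. Make no measurements, and control each step by the value of $r$ from the previous one. Call the resulting unitary $U$. It leaves $X$ in a superposition of the states $\Phi_{r\rho_R}$, tagged by orthogonal workspace states.

Let $F$ be multiplication by $\chi_X$, that is, $F\ket T=\ket{T\sd X}$. By Lemma~\ref{lem:variance} and Chebyshev's inequality, all but $O(L^{-2})$ of the squared norm of each $\Phi_{r\rho_R}$ lies on inputs of weight within $L^{16}$ of $|X|/2$. In the Hadamard basis, compute the weight, clipped to this window, by binary search with threshold functions of $X$. Apply its parity as a phase, and uncompute it. This takes $O(\log L)$ queries, and acts as $F$ on the current state up to error $O(1/L)$.

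The operator $F$ commutes with all operations in $U$ except Sign. It conjugates Sign with the function $g(T)$ to Sign with $g(T\sd X)$. Therefore $U'=FUF$ can be implemented at the same cost as $U$. Apply the inverse of $U'$. Altogether, this stage has applied
\[
(U')^{-1}FU=F,
\]
which takes $X$ from $\ket\emptyset$ to $\ket X$. One Read operation returns $a(X)$. The number of queries is $O(\log L)=O(\log\log K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
The first claim follows from $q(\tau)\le\tau$. For the second, let $b=|X|$, $\omega=\omega_\rho$, $v_j=q^j(1-q)^{b-j}$, and $\alpha_j=(\int v_j\omega\,d\tau)^{1/2}$. Since $b-2|x|=\sum_i\chi_{\{i\}}(x)$, the Fourier coefficient of $(b-2|x|)\Phi_\rho$ at a set of size $j$ is $\pm(s_j-t_j)$, where $s_j=j\alpha_{j-1}$ and $t_j=(b-j)\alpha_{j+1}$, with $s_0=t_b=0$. As $q=\Theta(\rho)$,
\[
s_j+t_j=\Omega\bigl((j+b\rho)\,\alpha_j/\sqrt\rho\bigr).
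\]
On the other hand,
\begin{align*}
s_j^2-t_j^2&=\int\Bigl(\frac{j^2(1-q)}q-\frac{(b-j)^2q}{1-q}\Bigr)v_j\,\omega\,d\tau
=\int\bigl(j(1-q)+(b-j)q\bigr)\frac{\partial v_j}{\partial q}\,\omega\,d\tau\\
&=\int\Bigl(j+\frac b2(e^{2\tau}-1)\Bigr)\frac{\partial v_j}{\partial\tau}\,\omega\,d\tau .
\end{align*}
The density $\omega$ vanishes at both endpoints, so integration by parts gives
\[
|s_j^2-t_j^2|=O(j+b\rho)\int\Bigl(\frac1\rho+\frac{|\omega'|}\omega\Bigr)v_j\,\omega\,d\tau .
\]
Dividing by $s_j+t_j$ and using Cauchy--Schwarz, we get $(s_j-t_j)^2=O(\rho)\int(1/\rho+|\omega'|/\omega)^2v_j\omega\,d\tau$. Now sum over all $T\subseteq X$, using $\sum_Tv_{|T|}=1$ and $\int(\omega')^2/\omega\,d\tau=4\pi^2/\rho^2$.
\end{proof}

\section{Address Registers}\label{sec:address}
We first construct address registers, and then show how to prepare states in them. The register will be a Fourier sample that forms about half of a set from a small, nearly disjoint family. The small size of the family lets the decoder recognise the register when all other variables are random.

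\begin{proof}[Proof of Lemma~\ref{lem:address}]
Put
\[
b=|Z|,\qquad m=m_i,\qquad\ell=L^2,\qquad s=2m\ell,\qquad w=b/s,\qquad\theta=\lceil0.51s\rceil .
\]
Then $s=\Theta(b\sqrt{\rho_i}/L^2)$. Consequently, $s,w=o(b)$, $1/\rho=o(w^2)$, and $\rho b=o(s)$.

Let $\varphi=\eta\Phi_\rho$, where $\eta(x)=\max\{0,\,1-\bigl||x|-b/2\bigr|/w\}$. This is a symmetric function, and $|D_j\eta|\le1/(2w)$. By Lemma~\ref{lem:variance},
\begin{equation}\label{eqn:cutoff}
\|\varphi-\Phi_\rho\|=o(1),\qquad\En(\varphi)\le2\En(\Phi_\rho)+\frac b{2w^2}=o(s).
\end{equation}

Let $H(v,j)=\binom vj\binom{b-v}{s-j}/\binom bs$ be the probability that a uniform $s$-subset of $Z$ meets a given $v$-subset in $j$ elements. For $|v-b/2|\le w+1$ and $\theta\le j<s$, expanding the binomial coefficients gives
\[
\frac{H(v+1,\theta)}{H(v,\theta)}=1+O\Bigl(\frac1w\Bigr),\qquad
\frac{H(v,j+1)}{H(v,j)}\le\frac{49}{51}+o(1),\qquad
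H(v,\theta)=\binom s\theta2^{-s}e^{o(s)} .
\]
So $\beta=H(\lfloor b/2\rfloor,\theta)$ satisfies $e^{-s/1000}\le\beta=o(1)$. Moreover, for an absolute constant $\gamma$ and all these $v$,
\begin{equation}\label{eqn:hyper}
\beta/\gamma\le H(v,\theta)\le\sum_{j\ge\theta}H(v,j)\le\gamma\beta .
\end{equation}

Partition $Z$ into $2m$ cells whose sizes differ by at most one. Call an $s$-subset $B$ \emph{balanced} if $0.99\ell\le|B\cap C|\le1.01\ell$ for every cell $C$. Call $S\subseteq Z$ \emph{good for $B$} if $B$ is balanced, $|S\cap B\cap C|\ge0.49\ell$ for every cell $C$, and $|S\setminus B|\le s/100$.

\emph{The query.} Let $M=\lfloor\lambda/\beta\rfloor$ for a small constant $\lambda\in(0,1)$. Choose independent uniform $s$-subsets $B_1,\dots,B_M$, and independent uniform signs $\varepsilon_j(y)$ for all $\theta$-subsets $y\subseteq B_j$. Let $e_j(x)=\varepsilon_j(x\cap B_j)$ if $|x\cap B_j|=\theta$, and $e_j(x)=0$ otherwise. Define two monotone functions by
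\[
g_\pm(x)=1\iff\text{for some $j$, either $|x\cap B_j|>\theta$ or $e_j(x)=\pm1$.}
\]
Let $N(x)$ count the $j$ with $|x\cap B_j|\ge\theta$. The function $g_+-g_--\sum_je_j$ vanishes where $N\le1$, and is at most $N$ in absolute value. Thus its square is at most $2N(N-1)$. Write $\|\cdot\|_*^2$ for the expectation of $\|\cdot\|^2$ over our random choices. By~\eqref{eqn:hyper},
\begin{equation}\label{eqn:linear}
\Bigl\|\sum_je_j\varphi\Bigr\|_*^2\ge\frac\lambda{4\gamma},\qquad
\Bigl\|\Bigl(g_+-g_--\sum_je_j\Bigr)\varphi\Bigr\|_*^2\le2\gamma^2\lambda^2 .
\end{equation}

Let $\Pi_j$ project onto the characters $\chi_S$ with $S$ good for $B_j$. We claim that $\|(I-\Pi_j)e_j\varphi\|_*^2=o(\beta)$. Fix $B_j$, and average the spectrum of $e_j\varphi$ over the signs. Its total mass is $O(\beta)$, and does not depend on $B_j$ because $\varphi$ is symmetric. Under this measure, $S\cap B_j$ is a uniform subset of $B_j$. Indeed, cross terms between different $y$ vanish, and the term of each $y$ is a point indicator on $B_j$ times a function of the other variables.

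By Chernoff bounds for the hypergeometric and binomial distributions, the first two conditions of goodness therefore fail on an $O(me^{-\Omega(\ell)})=o(1)$ fraction of the expected mass. For the third, \eqref{eqn:cutoff} and~\eqref{eqn:hyper} give
\[
\E\sum_S|S\setminus B_j|\;\widehat{e_j\varphi}(S)^2=\E\sum_{t\notin B_j}\|e_jD_t\varphi\|^2\le\gamma\beta\,\En(\varphi)=o(\beta s).
\]
Markov's inequality proves the claim.

Cross terms between different $j$ also vanish on averaging over the signs, so $\|\sum_j(I-\Pi_j)e_j\varphi\|_*=o(1)$. Let $\Pi$ project onto the characters of sets that are good for some $B_j$. It fixes $\sum_j\Pi_je_j\varphi$. Hence, by~\eqref{eqn:linear},
\[
\|\Pi(g_+-g_-)\varphi\|_*\ge\sqrt{\lambda/(4\gamma)}-\sqrt2\,\gamma\lambda-o(1)=\Omega(1)
\]
if $\lambda$ is small enough. The norm $\|\Pi(g_+-g_-)\varphi\|$ never exceeds $1$, so it is $\Omega(1)$ with probability $\Omega(1)$. The probability that two of the sets $B_j$ share more than $s/100$ elements is at most $M^22^s(s/b)^{s/100}=o(1)$. Fix a choice for which the norm is $\Omega(1)$ and there is no such pair. Since $(-1)^{g_-}-(-1)^{g_+}=2(g_+-g_-)$, some $g\in\{g_+,g_-\}$ has $\|\Pi(-1)^g\Phi_\rho\|=\Omega(1)$.

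\emph{The procedure.} Apply Multiply with $g$, and Read $Z$. This locates a set $S$, which is good for some $B_j$ with probability $\Omega(1)$. A controlled Sign operation tells whether it is. If so, Read $C_{1^m}$ and reset the qubits found, which leaves $\ket{S\cap C_{0^m}}$.

\emph{The decoder.} Say that a balanced $B_j$ \emph{witnesses} $\sigma$ in $z$ if $|z\cap B_j\cap C|\ge2\ell/3$ for all $m$ cells $C\subseteq C_\sigma$. Let $\delta_\sigma(z)=1$ if $\sigma$ has a witness in $z$. This function is monotone. Let $S$ be good for $B=B_j$, and let $z=(S\cap C_\sigma)\cup z'$ for a uniform $z'\subseteq Z\setminus S$.

In a cell $C\subseteq C_\sigma$, the expectation of $|z\cap B\cap C|$ is at least $(0.99+0.49)\ell/2=0.74\ell$. So $B$ witnesses $\sigma$ except with probability $me^{-\Omega(\ell)}$. In any other cell, $|z\cap B\cap C|\le(1.01-0.49)\ell<2\ell/3$, so $B$ witnesses nothing else.

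Any other member $B'$ of the family has $|S\cap B'|\le s/50=0.04m\ell$. For it to witness some $\sigma'$, the set $z'$ must contain at least $0.62m\ell$ of the at most $1.01m\ell$ elements of $B'\cap C_{\sigma'}$. By Hoeffding's inequality, this has probability at most $e^{-s/100}$. The total probability of failure is at most $me^{-\Omega(\ell)}+2^mMe^{-s/100}\le1/K$.
\end{proof}

The algorithm cannot act on an individual qubit of an address register, because it does not know which positions belong to which cell. It can nevertheless prepare any real state there. The next lemma adapts the method of~\cite{INNRY,Ros} to this setting.

\begin{lem}\label{lem:synthesis}
Consider an address register in $Z$, or a register of $O(\log K)$ workspace qubits. Let $X\subseteq[K]\setminus Z$, and let $\xi_T$ be a real unit vector in the register for each $T\subseteq X$. There is an $O(1)$-query unitary, block-diagonal in $T$, that maps each $\ket T\ket0$ to within $O(K^{-1/2})$ of $\ket T\xi_T$. Workspace ancillas are $\ket0$ in both of these states. The unitary uses only Sign, Hadamard gates on $S$, and gates on the workspace.
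\end{lem}

\begin{proof}
Let the register have $m$ qubits, and let $\mathsf H$ be the Hadamard transform on them. Let $D,D'$ be diagonal $\pm1$ matrices, depending arbitrarily on $T$. Both $D$ and $\mathsf HD'\mathsf H$ cost one Sign operation. This is clear for workspace qubits.

For an address register, it is clear for $D$, since $\sigma$ is determined by the cells that $S\cap C_\sigma$ meets. Next, flipping all qubits of $S\cap(C_{j,0}\cup C_{j,1})$ flips $\sigma_j$, and $\mathsf HD'\mathsf H$ is a $\pm1$-valued function of these $m$ commuting flips. Hadamard gates on $S$ turn the $j$th flip into the phase given by the parity of the basis state on $C_{j,0}\cup C_{j,1}$. So Sign, between two layers of such gates, implements $\mathsf HD'\mathsf H$. Neither function depends on $S$.

Let $\xi$ be a real unit vector. For uniformly random $D$, Khintchine's inequality gives $\E\|\mathsf HD\xi\|_1\ge2^{m/2}/2$. Fix $D$ attaining this bound, and let $D'$ hold the signs of $\mathsf HD\xi$. Then the inner product of $\xi$ and $D\mathsf HD'\mathsf H\ket0$ is at least $1/2$. As $\xi$ is arbitrary, the convex hull of the vectors $D\mathsf HD'\mathsf H\ket0$ contains the real ball of radius $1/2$. By sampling from a convex combination, $\xi_T/2$ is within $K^{-1/2}$ of an average of $K$ such vectors.

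Prepare the uniform superposition over $[K]$ in an ancilla, apply the corresponding operator $D\mathsf HD'\mathsf H$, and undo the preparation. The component with the ancilla in $\ket0$ is within $K^{-1/2}$ of $\xi_T/2$. One round of amplitude amplification~\cite{BHMT} takes amplitude $1/2$ to amplitude $1$, so it produces $\xi_T$ up to error $O(K^{-1/2})$. Its reflection about the initial state is one more controlled Sign operation.
\end{proof}

\section{Random Monotone DNFs}\label{sec:dnf}
It remains to prove Lemma~\ref{lem:step}. Let $X=X_1\cup\dots\cup X_d$, $\varphi=\Phi_\rho^{\otimes d}$, and $\rho'=\rho_{i+1}$. The state we want to reach has spectrum
\[
P^*=\sum_{r=1}^Lp_rP_{r\rho'}^{\otimes d}.
\]

\begin{lem}\label{lem:dnf}
There are monotone functions $g_\sigma$ on subsets of $X$, for $\sigma\in\{0,1\}^m$, such that the average $P$ of the spectra of the functions $(-1)^{g_\sigma}\varphi$ satisfies $\|P-P^*\|_1=O(L^{-2})$.
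\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Using Lemma~\ref{lem:synthesis}, prepare the uniform superposition in the address register. Apply Multiply, omitting $S$, with the monotone function
\[
\bigvee_\sigma\bigl(\delta_\sigma(z)\wedge g_\sigma(x)\bigr),\qquad z\subseteq Z,\quad x\subseteq X.
\]
During the query, the qubits of $Z\setminus S$ are in the uniform superposition. By the definition of an address register, the resulting state is within $O(K^{-1/2})$ of
\[
2^{-m/2}\sum_\sigma\bigl((-1)^{g_\sigma}\varphi\bigr)\ket\sigma=\sum_{T\subseteq X}\sqrt{P(T)}\,\ket T\,\xi_T
\]
for some real unit vectors $\xi_T$. Apply the inverse of the unitary from Lemma~\ref{lem:synthesis} to erase them. By Lemma~\ref{lem:dnf}, the state is now within $O(1/L)$ of $\sum_T\sqrt{P^*(T)}\,\ket T\ket{0^m}$. The target state has the form $\sum_T\sqrt{P^*(T)}\,\ket T\ket{0^m}\zeta_T$ for real unit vectors $\zeta_T$ in the workspace. One more application of Lemma~\ref{lem:synthesis} prepares it.
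\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dnf}]
Draw $\tau_1,\dots,\tau_d$ independently from $\omega_{\rho'}$. Form a monotone DNF $g$ by including each $t\subseteq X$ as a term independently with probability $1-e^{-\lambda_t}$, where
\[
\lambda_t=\ln2\cdot\prod_je^{-2\tau_j|X_j|}\,(e^{4\tau_j}-1)^{|t\cap X_j|}.
\]
Let $G=(-1)^g$, and let $\bar P$ be the expected spectrum of $G\varphi$. We first compare $\bar P$ with $P^*$.

Fix $\tau$, and put
\[
\Lambda(x)=\sum_{t\subseteq x}\lambda_t=\ln2\cdot\exp\Bigl(4\sum_j\tau_j\bigl(|x\cap X_j|-|X_j|/2\bigr)\Bigr),\qquad
\kappa(x,y)=\exp\Bigl(-2\sum_j\tau_j|(x\sd y)\cap X_j|\Bigr).
\]
Then $\Pr[g(x)=0]=e^{-\Lambda(x)}$ and $\Pr[g(x)=g(y)=0]=e^{-\Lambda(x)-\Lambda(y)+\Lambda(x\cap y)}$. Also, $\Lambda(x\cap y)=\sqrt{\Lambda(x)\Lambda(y)}\,\kappa(x,y)$. Expanding $e^{\Lambda(x\cap y)}$, we obtain
\begin{equation}\label{eqn:chaos}
\E\bigl[G(x)G(y)\mid\tau\bigr]=\sum_{r\ge0}u_r(\Lambda(x))\,u_r(\Lambda(y))\,\kappa(x,y)^r,
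\end{equation}
where $u_0(\Lambda)=2e^{-\Lambda}-1$ and $u_r(\Lambda)=2e^{-\Lambda}\sqrt{\Lambda^r/r!}$ for $r\ge1$.

The sequence $u(\Lambda)=(u_r(\Lambda))_{r\ge0}$ is a unit vector. We have $u_0(\ln2)=0$, and $u_r(\ln2)^2=(\ln2)^r/r!$ for $r\ge1$. The inner product $\langle u(\Lambda),u(\ln2)\rangle=2e^{-\Lambda}(e^{\sqrt{\Lambda\ln2}}-1)$ is a smooth function of $\ln\Lambda$, with maximum $1$ at $\Lambda=\ln2$. Since distances between unit vectors are bounded, it follows that, for all $\Lambda>0$,
\begin{equation}\label{eqn:lipschitz}
\|u(\Lambda)-u(\ln2)\|=O\bigl(|\ln(\Lambda/\ln2)|\bigr).
\end{equation}

Consider the $L^2$ space of functions of $(\tau,r,N)$, where $\tau$ is distributed as above, $r\ge0$ has the counting measure, and $N$ is independent noise of rate $r\tau_j$ on each $X_j$. Define $\Psi(x)$ in this space by
\[
\Psi(x)\colon(\tau,r,N)\mapsto u_r(\Lambda(x))\,\chi_N(x)\,\varphi(x).
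\]
By~\eqref{eqn:noise} and~\eqref{eqn:chaos}, $\langle\Psi(x),\Psi(y)\rangle=\E[G(x)G(y)]\,\varphi(x)\varphi(y)$. So the spectrum of $\Psi$ is $\bar P$. Define $\Psi'$ in the same way with $\ln2$ in place of $\Lambda(x)$. By~\eqref{eqn:lipschitz} and Lemma~\ref{lem:variance},
\[
\|\Psi-\Psi'\|=O(d\rho'/\sqrt\rho)=O(L^{-9}).
\]

The spectrum of $\Psi'$ is the distribution of $T_0\sd N$, where $T_0$ is drawn independently from $P_\rho^{\otimes d}$, and $r\ge1$ has probability $(\ln2)^r/r!$. On $X_j$, this is noise of rate $r\tau_j+\tau_j^0$, where $\tau_j^0\le2\rho$ is independent of the rest. Given $r$, the density of $r\tau_j$ is $\omega_{r\rho'}$. Shifting it by at most $2\rho$ changes it by $O(\rho/\rho')$ in $L^1$. Over all $j$, this contributes
\[
O(d\rho/\rho')=O(L^{12}\sqrt{\rho_i})=O(L^{-3}),
\]
because $\rho_i\le L^{-30}$. The values $r>L$ have total probability $O(2^{-L})$. We conclude that $\|\bar P-P^*\|_1=O(L^{-3})$.

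Now let the $g_\sigma$ be $2^m$ independent copies of $g$, each with its own $\tau$. For each $T$, the number $P(T)$ is an average of $2^m$ independent variables in $[0,1]$, so $\E|P(T)-\bar P(T)|\le2^{-m/2}$. Let $J=L^2\rho'K=K\sqrt{\rho_i}/L^8$. There are at most $(K+1)^J\le2^{m/4}$ sets of size at most $J$.

The expected size of a set under $P^*$ is $O(\rho'K)$. So sets larger than $J$ have mass $O(L^{-2})$ under $P^*$, and hence under $\bar P$. Therefore $\E\|P-\bar P\|_1\le2^{-m/4}+O(L^{-2})$, and some choice of the functions $g_\sigma$ satisfies the lemma.
\end{proof}

This completes the proof of Theorem~\ref{thm:list}, and so of Theorem~\ref{thm:upper}.

\section{Further Observations}\label{sec:further}
As in~\cite{Bel}, the answer can be verified, and this removes the error.

\begin{prp}
For the function $h$ of Theorem~\ref{thm:upper}, the problem $V_h^n$ has an exact quantum algorithm with $O(\log\log k)$ queries.
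\end{prp}

\begin{proof}
The algorithm of Section~\ref{sec:lists} knows whether it has found the five minimal true sets. If it has, it finds all control variables without error. A candidate set of $K$ further positions is correct if and only if the OR of the list variables is $0$ on its complement, which takes one query to check. After a uniformly random permutation of the positions, the success probability is a known number, at least $2/3$, that does not depend on the placement. Defer all measurements and apply exact amplitude amplification~\cite{BHMT}.
\end{proof}

The proof of Theorem~\ref{thm:lower}(a) only uses that each answer is a unate function of the hidden string. So it also gives the bound $\log\log k-4$ for the Boolean hidden shift problem~\cite{CKOR} of any monotone function that depends on $k$ variables. It extends to a limited amount of non-monotonicity as well.

\begin{prp}
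If $h$ is computed by a circuit of AND and OR gates and $t$ NOT gates, and $n\ge2k$, then $Q(V_h^n)\ge\log\frac{\log k}{t+1}-O(1)$.
\end{prp}

\begin{proof}
Such a function is an XOR of $\alpha=O(2^t)$ monotone functions~\cite{BCOST}. Each answer is thus an XOR of $\alpha$ unate functions of $y$. An edge that is sensitive for the XOR is sensitive for one of them, so the bound obtained from~\eqref{eqn:edges} grows by at most a factor of $\alpha$. The recurrence becomes $e_{j+1}\le6\alpha\sqrt{e_j}$. An algorithm with $j$ queries therefore satisfies $2^{-j}\log k\le\log(36^2\alpha^2)=O(t+1)$.
\end{proof}

In particular, any function whose variables can be found in $O(1)$ queries needs $\Omega(\log k)$ negations. By Markov's theorem (see~\cite{BCOST}), $O(\log k)$ negations suffice for every function.

\section{Discussion}
We have determined the smallest quantum query complexity of a monotone $k$-junta: it is $\Theta(\log\log k)$ for finding the variables and $\Theta(\log k)$ for learning the function.

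Our function is not explicit, and its description is exponentially long. Can a function with polynomial-size monotone circuits beat majority? Can a monotone function that is invariant under a transitive group? Theorem~\ref{thm:lower}(b) only rules out full symmetry. It would also be interesting to know whether the trade-off with negations in Section~\ref{sec:further} is tight for all $t$.

\end{document}
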